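\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\def\Dcal{\mathcal{D}}\def\Fcal{\mathcal{F}}\def\Pcal{\mathcal{P}}
\def\data{D^{(n)}}

\title{Sharp contraction rates for Besov-Laplace priors\\
when the classification surface vanishes or jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known contraction rates for Besov-Laplace priors with logistic link require a continuous classification surface that stays away from zero and one. We ask what the same posterior does when these conditions fail. We determine its exact contraction exponent in $L^1$, as a function of the regularity $\alpha>d$ and the scaling of the prior, over Besov classes with jumps, with zeros on the boundary, and with interior zeros. The standard tuning retains the minimax exponent if and only if $\alpha\le2$, $\alpha\le3$ and $\alpha\le4$, respectively. From dimension $2$, $3$ and $4$ onwards, respectively, no tuning attains it. The upper bounds follow from a local oracle inequality for posterior draws, valid for every measurable ground truth.
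\end{abstract}

\section{Introduction}

In binary classification, a label $Y\in\{0,1\}$ is observed together with a covariate $X\in[0,1]^d$, and the object of inference is the surface $f_0(x)=P(Y=1|X=x)$. A common Bayesian procedure places a prior on a real function $w$ and models the surface as $H\circ w$, with $H$ the logistic function. When $f_0$ may be spatially inhomogeneous, a natural prior for $w$ is a wavelet series with independent Laplace coefficients, the Besov-Laplace prior of Lassas et al.~\cite{LSS09}.

The frequentist study of these priors began with Agapiou et al.~\cite{ADH21} in the white noise model and has since reached density estimation \cite{G23} and inverse problems \cite{AW24}. Matching upper and lower bounds are now available in white noise, where the posterior is a product measure \cite{ACE26,DFG}. In classification, Giordano \cite{G25} obtained the minimax rate $n^{-\alpha/(2\alpha+d)}$ in $L^2$ for $f_0\in B^\alpha_{11}$, $\alpha>d$, and Dolmeta and Giordano \cite{DG25} gave an adaptive version in $L^1$.

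Like their Gaussian predecessor \cite{vdVvZ08}, these two results rest on the regularity of the log-odds $H^{-1}\circ f_0$. This rules out a success probability that reaches zero or one, and also a jump at a critical value of the covariates. Both papers suggest that positivity may be needed even for consistency, and \cite[Remark 2.4]{DG25} leaves vanishing inhomogeneous surfaces as an open problem. Small conditional probabilities have been treated for other procedures, in Kullback-Leibler-type or Hellinger loss \cite{BSH22,NP26}.

Here we leave the prior and the link unchanged and ask a quantitative question. \emph{How much does a zero or a jump cost the posterior, and can the cost be removed by tuning?} Theorem \ref{Theo:Main} gives the exact exponent in $L^1$. The posterior always contracts at a polynomial rate, but it treats a ground truth of smoothness $\beta$ as if its smoothness were
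$$
\min\Big\{\beta,\ \frac{(\nu+1)\alpha}{\alpha-1}\Big\}.
$$
Here $\alpha$ is the index of the prior, and $\nu=0$ for jumps, $\nu=1$ for zeros on the boundary, and $\nu=2$ for interior zeros. A smoother prior therefore saturates earlier. For example, if $d\ge3$, a linear surface vanishing on one face of the cube prevents every tuning from being minimax.

These rates cannot be deduced from contraction in Hellinger distance, which is what the usual prior mass and testing argument \cite{GvdV17} provides; see Corollary \ref{Cor:Standard}. We show instead that a posterior draw approximately satisfies the first-order conditions of an $\ell^1$-penalised estimator. This step uses shifts of the parameter, as in Castillo \cite{C14}. We localise these conditions with the hole-filling technique from elliptic regularity theory \cite{W71}, and obtain an oracle inequality on all dyadic cubes at once (Theorem \ref{Theo:Local}). It then remains to measure the set where $f_0$ varies quickly relative to its size. That step is related to Glaeser's inequality \cite{Gl63} and to the flatness conditions of Ray and Schmidt-Hieber \cite{RSH17}, although we impose no such condition. The results are stated in Section \ref{Sec:Main}, discussed in Section \ref{Sec:Discussion} and proved in Section \ref{Sec:Proofs}.

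\section{Binary classification with Besov-Laplace priors}

\subsection{Preliminaries and notation}

Let $\Omega=[0,1]^d$, and let $\Dcal_j$ be its partition into dyadic cubes of side $2^{-j}$. For a cube $Q$, write $|Q|$ for its volume, $tQ$ for the closed concentric cube with $t$ times the side, and $Q^*:=3Q\cap\Omega$. Distances are in the maximum norm. We set $\|g\|_A:=\sup_A|g|$ and $\osc_Ag:=\sup_Ag-\inf_Ag$. The constants $c,C>0$, and those implicit in $\lesssim$, $\gtrsim$, $\simeq$, depend only on the fixed parameters of the model, the prior and the function class.

Fix $\alpha,\beta>d$ and an integer $k>\max\{\alpha,\beta\}$, and let $\Pcal$ be the polynomials of degree less than $k$. Let $\{\psi_{lr}\}_{l\ge l_0}$ be an orthonormal tensor basis of boundary-corrected Daubechies wavelets on $\Omega$, of class $C^k$ and with at least $k$ vanishing moments; see \cite{CDV93} and \cite[Chapter 4.3]{GN16}. The coarsest scaling functions are counted among the $\psi_{l_0r}$. For $l>l_0$, the span $V_l$ of the levels below $l$ contains $\Pcal$ and has an orthonormal basis of scaling functions $\phi_{lr}$. The functions $\psi_{lr}$ and $\phi_{lr}$ are $L^2$-normalised dilates and translates of finitely many functions. At level $l$, their supports have bounded overlap and diameter at most $C_02^{-l}$, for an integer $C_0$.

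After rescaling, the restriction of $V_l$ to a cube $Q\in\Dcal_l$ is one of finitely many finite-dimensional spaces of $C^1$ functions. Hence there is $c_0>0$ such that, for any $u\in V_l$ not vanishing identically on $Q$ and for one of the two signs,
\begin{equation}\label{Eq:Inverse}
\|\nabla u\|_Q\lesssim2^l\|u\|_Q,\qquad
\big|\{x\in Q:\pm u(x)>\|u\|_Q/2\}\big|\ge c_0|Q|.
\end{equation}

Write $w_{lr}:=\langle w,\psi_{lr}\rangle_2$ and $\|w\|_{B^\beta_{11}}:=\sum_{l,r}2^{l(\beta-d/2)}|w_{lr}|$. As $\beta>d$, the elements of $B^\beta_{11}$ are continuous. For fixed $R>0$ we consider three classes $\Fcal_2\subset\Fcal_1\subset\Fcal_0$.
\begin{itemize}
\item $\Fcal_1$ is the set of all $f:\Omega\to[0,1]$ with $\|f\|_{B^\beta_{11}}\le R$.
\item $\Fcal_2$ is the set of $f\in\Fcal_1$ having a $[0,1]$-valued extension to $[-1,2]^d$ with $B^\beta_{11}$-norm at most $R$, the norm being defined by rescaling that cube.
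\item $\Fcal_0$ is the set of all $f_11_G+f_21_{G^c}$, with $f_1,f_2\in\Fcal_1$ and $G$ a half-space.
\end{itemize}
By extension and cut-off, any $f\in\Fcal_1$ that reaches zero and one only in the interior of $\Omega$ belongs to $\Fcal_2$ for a larger radius. Model elements $g_\nu\in\Fcal_\nu$ are, for a small fixed $a\in(0,1/3]$,
$$
g_0(x)=a\big(1+1_{\{x_1>1/3\}}\big),\qquad g_1(x)=ax_1,\qquad g_2(x)=a(x_1-1/2)^2.
$$

\subsection{Likelihood, prior and posterior}

The data $\data=\{(Y_i,X_i)\}_{i=1}^n$ are independent, with $X_i\sim\mu$ and $Y_i|X_i\sim\text{Bernoulli}(f_0(X_i))$. We write $E_{f_0}$ for expectation. As in \cite{G25}, $\mu$ has a density bounded above and below by positive constants. Each class $\Fcal_\nu$ has $L^2$-entropy $O(\xi^{-d/\beta})$ at radius $\xi$, and contains the usual hypercubes of wavelet perturbations of a constant. Its minimax rate, in both $L^1$ and $L^2$, is therefore $n^{-\beta/(2\beta+d)}$; cf.~\cite{Y99}.

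Let $H(t)=e^t/(1+e^t)$ and $f_w:=H\circ w$. The log-likelihood is
$$
\ell_n(w)=\sum_{i=1}^n\big\{Y_iw(X_i)-\log(1+e^{w(X_i)})\big\}.
$$
The prior $\Pi_n$ is the law of the almost surely uniformly convergent series
\begin{equation}\label{Eq:Prior}
w=n^{\gamma-1}\sum_{l,r}2^{-l(\alpha-d/2)}W_{lr}\psi_{lr},
\qquad\alpha>d,\quad0<\gamma<\alpha/d,
\end{equation}
where the $W_{lr}$ are independent with density $e^{-|t|}/2$. The posterior is $d\Pi_n(w|\data)\propto e^{\ell_n(w)}d\Pi_n(w)$. We call $\alpha=\beta$, $\gamma=2\alpha/(2\alpha+d)$ the \emph{standard tuning}; it gives the prior of \cite{G25}. The choice $\gamma=1$ gives non-rescaled priors.

\section{Main results}\label{Sec:Main}

For $\nu\in\{0,1,2\}$, define
\begin{equation}\label{Eq:Rho}
\rho_\nu:=\min\Big\{\frac{\alpha-\gamma d}{2\alpha-d},\ \frac{\gamma\beta}{\alpha+\beta},\ \frac{\gamma(\nu+1)}{\alpha+\nu}\Big\},
\qquad\beta_\nu:=\frac{(\nu+1)\alpha}{\alpha-1}.
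\end{equation}
The range of $\gamma$ in \eqref{Eq:Prior} is the one where $\rho_\nu>0$. Our main result identifies $\rho_\nu$ as the exact contraction exponent.

\begin{theorem}\label{Theo:Main}
Let $\Pi_n$ be as in \eqref{Eq:Prior}, and let $\beta>d$, $R>0$ and $\nu\in\{0,1,2\}$.
\begin{enumerate}
\item[(i)] If $\beta\ne\beta_\nu$, there is $M>0$ such that
$$
\sup_{f_0\in\Fcal_\nu}E_{f_0}\Pi_n\big(\|f_w-f_0\|_1>n^{-\rho_\nu}\log^Mn\,\big|\,\data\big)=O(1/n).
$$
If $\beta=\beta_\nu$, this holds with $n^\epsilon$ in place of $\log^Mn$, for every $\epsilon>0$.
\item[(ii)] There are $c>0$ and $f_{0,n}\in\Fcal_\nu$ such that
$$
E_{f_{0,n}}\Pi_n\big(\|f_w-f_{0,n}\|_1\le cn^{-\rho_\nu}\,\big|\,\data\big)\to0.
$$
If the first or third entry attains the minimum in \eqref{Eq:Rho}, one can take $f_{0,n}=g_\nu$ for all $n$.
\end{enumerate}
\end{theorem}

After a change of parametrisation, the first two entries in \eqref{Eq:Rho} are the variance and dense bias exponents found in white noise by Dolera et al.~\cite{DFG}. The third is the cost of the zero or the jump. It equals the second entry evaluated at $\beta=\beta_\nu$, which is the saturation described in the introduction.

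\begin{corollary}\label{Cor:Standard}
Under the standard tuning, with $\varepsilon_n:=n^{-\alpha/(2\alpha+d)}$,
$$
n^{-\rho_\nu}=\varepsilon_n^{\min\{1,\,2(\nu+1)/(\alpha+\nu)\}},
$$
which is the minimax rate if and only if $\alpha\le\nu+2$. Moreover, for every $\alpha>d$ there is $c>0$ such that
$$
E_{g_1}\Pi_n\Big(\|f_w-g_1\|_2\ge c\varepsilon_n^{3/(\alpha+1)},\
\|\sqrt{f_w}-\sqrt{g_1}\|_2\ge c\varepsilon_n^{2/(\alpha+1)}\,\Big|\,\data\Big)\to1.
$$
\end{corollary}

Thus positivity is not needed for consistency. It is needed for the $L^2$-rate of \cite{G25} whenever $\alpha>2$, and so in every dimension $d\ge2$. Also, the Hellinger error at $g_1$ is always polynomially larger than the worst $L^1$-error over $\Fcal_1$. We next optimise over the prior, taking the basis regular enough for each $\alpha$.

\begin{corollary}\label{Cor:Best}
Over all priors \eqref{Eq:Prior},
$$
\sup_{\alpha,\gamma}\rho_\nu=\min\Big\{\frac{\beta}{2\beta+d},\ \frac{\nu+1}{d+2\nu+1}\Big\}.
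$$
Some prior \eqref{Eq:Prior} has the minimax exponent over $\Fcal_\nu$ if and only if $(d-1)\beta<(\nu+1)d$. In that case one can take any $\alpha>d$ with $\beta_\nu>\beta$, and $\gamma=(\alpha+\beta)/(2\beta+d)$.
\end{corollary}

For $d=1$, a sufficiently rough prior therefore handles zeros and jumps at every smoothness level. For $d=2$, retuning succeeds over $\Fcal_1$ exactly when $\beta<4$, and over $\Fcal_2$ exactly when $\beta<6$. Since $\beta>d$, it never succeeds when $d\ge\nu+2$.

The upper bounds pass to the estimator $\bar f_n:=H\circ E^{\Pi_n}[w|\data]$ studied in \cite{G25}, even though the true log-odds may now be infinite.

\begin{corollary}\label{Cor:Mean}
If $r_n$ denotes the radius in Theorem \ref{Theo:Main}(i), then $\sup_{f_0\in\Fcal_\nu}E_{f_0}\|\bar f_n-f_0\|_1\lesssim r_n$.
\end{corollary}

All the upper bounds come from one local inequality. For a dyadic cube $Q$, let
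$$
\omega(Q):=\inf\big\{\|f_0-f_q\|_{Q^*}:\ q\in\Pcal,\ \osc_{Q^*}q\le1\big\}
$$
be the error of the best local logistic polynomial fit to $f_0$. Set $\delta_n:=n^{-(\alpha-\gamma d)/(2\alpha-d)}$.

\begin{theorem}\label{Theo:Local}
Let $\Pi_n$ be as in \eqref{Eq:Prior}. There is $C>0$ such that the following holds for every measurable $f_0:\Omega\to[0,1]$. With probability at least $1-C/n$ under the joint law of the data and a posterior draw $w$, for all $j\ge0$ and all $Q\in\Dcal_j$,
$$
\frac1{|Q|}\int_Q|f_w-f_0|\,dx\le C\Big\{\omega(Q)+\big(n^{-\gamma}2^{j\alpha}+\delta_n\big)\log^{3\alpha}n\Big\}.
$$
\end{theorem}

The right-hand side depends on $f_0$ only through its restriction to $Q^*$. The bound on $Q$ is unaffected by the behaviour of the surface elsewhere, however irregular.

\section{Discussion}\label{Sec:Discussion}

We have found the $L^1$-contraction exponent of logistic Besov-Laplace posteriors for surfaces that reach zero or one, or that jump. The mechanism is the same in the three cases. The prior resolves a feature of width $s$ only if its height in $f_0$ exceeds about $n^{-\gamma}s^{-\alpha}$. A singularity of order $\nu$ along a hyperplane has height $s^\nu$ at width $s$, and it remains visible in the log-odds at all scales. It is therefore blurred over a slab of width $s\simeq n^{-\gamma/(\alpha+\nu)}$, at an $L^1$-cost $s^{\nu+1}$.

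Some questions remain. Our bounds match up to logarithmic factors, or up to $n^\epsilon$ when $\beta=\beta_\nu$, and we do not know whether these factors are needed. We have not determined the exponent in $L^2$. Theorem \ref{Theo:Main} gives polynomial contraction through $\|f_w-f_0\|_2^2\le\|f_w-f_0\|_1$, and Corollary \ref{Cor:Standard} gives a lower bound, but near a zero our argument controls the mass of $f_w$ and not its height. Finally, the proofs use that $\alpha>d$ is fixed and that the link is the canonical one. Rougher priors, the hierarchical priors of \cite{DG25} and other links would need further arguments.

\section{Proofs}\label{Sec:Proofs}

Throughout, $n$ is large, uniformly in $f_0$. Put
$$
\eta:=n^{-\gamma},\qquad\tau_l:=\eta2^{l\alpha},\qquad\theta_l:=2^{-ld/2}\tau_l.
$$
Under the prior, the $w_{lr}$ are independent with densities proportional to $e^{-n\theta_l|t|}$. Let $L$ be the smallest $l>l_0$ with $n\theta_l^2\ge\log^2n$, and $L^+$ the largest $l$ with $2^{ld}\le n/\log^2n$. Since $0<\gamma<\alpha/d$,
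\begin{equation}\label{Eq:TauL}
\tau_L\lesssim\eta+\delta_n\log^2n\to0,\qquad\tau_{L^+}\to\infty.
\end{equation}
Let $\mu_n$ be the empirical measure of the covariates, and $\langle\cdot,\cdot\rangle_n$, $\|\cdot\|_n$ the empirical inner product and norm. Write $\Delta:=f_w-f_0$. For each dyadic $Q$, let $\chi_Q$ be a dilate and translate of a fixed smooth function, with $1_{3Q}\le\chi_Q\le1_{5Q}$.

\subsection{Proof of Theorem \ref{Theo:Local}}

The first lemma contains the probabilistic part of the proof.

\begin{lemma}\label{Lem:Event}
With joint probability $1-O(1/n)$, uniformly in $f_0$, the following statements hold.
\begin{enumerate}
\item[(a)] For all $l_0<l\le L^+$, $Q\in\Dcal_l$ and $u\in V_l$, we have $\mu_n(Q)\lesssim|Q|$,
$$
\mu_n\big(x\in Q:|u(x)|\ge\|u\|_Q/2\big)\gtrsim|Q|,\qquad
\int_Qf_u\,dx\lesssim\int_Qf_u\,d\mu_n+\frac{\log n}{n}.
$$
\item[(b)] For $L\le l\le L^+$, we have $|\langle\Delta,g\rangle_n|\lesssim\theta_l$ for all $g=\phi_{lr}$ and all $g=2^{ld/2}\chi_Q$, $Q\in\Dcal_l$.
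\item[(c)] We can write $w=v+z$, where $\|z\|_\infty\lesssim\tau_L$, $\|v\|_\infty\le n^C$, the wavelet series of $v$ converges uniformly, and
\begin{equation}\label{Eq:Sign}
\sgn(v_{lr})\langle\Delta,\psi_{lr}\rangle_n\le-\theta_l/4
\qquad\text{whenever }l\ge L\text{ and }v_{lr}\ne0.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use the relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL05}. For a class of sets of VC dimension $V$, with probability at least $1-2\xi$, every set $S$ in the class satisfies
$$
|\mu(S)-\mu_n(S)|^2\le4\max\{\mu(S),\mu_n(S)\}\,\frac{V\log(2n+1)+\log(4/\xi)}{n}.
$$
For each $Q\in\Dcal_l$, the sets $\{x\in Q:u(x)>t\}$, $u\in V_l$, $t\in\mathbb R$, form a class of bounded VC dimension. Take $\xi=n^{-2}$ and a union bound over the $O(n)$ cubes. On the resulting event, each of $\mu(S)$ and $\mu_n(S)$ is at most twice the other plus $C\log n/n$. The first two claims follow from $|Q|\ge\log^2n/n$ and \eqref{Eq:Inverse}. The third follows by integrating over the level sets of $f_u$. We now condition on covariates satisfying (a).

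(b) Since $0\le H'\le1/4$,
\begin{equation}\label{Eq:Shift}
\ell_n(w-g)-\ell_n(w)\ge n\langle f_w-Y,g\rangle_n-n\|g\|_n^2/8.
\end{equation}
For $g\in B^\alpha_{11}$, the translate of $\Pi_n$ by $-g$ has density at most $\exp(n\eta\|g\|_{B^\alpha_{11}})$ with respect to $\Pi_n$, as one sees by multiplying the one-dimensional density ratios. Exponentiating \eqref{Eq:Shift} and integrating against the posterior gives
\begin{equation}\label{Eq:MGF}
E^{\Pi_n}\big[e^{n\langle f_w-Y,g\rangle_n}\big|\data\big]\le\exp\big(n\eta\|g\|_{B^\alpha_{11}}+n\|g\|_n^2/8\big).
\end{equation}
Let $g$ be as in (b), so that $\|g\|_n\lesssim1$. At each level $l'\le l$, it has $O(1)$ non-zero coefficients, of size $O(1)$. At each level $l'>l$, it has $O(2^{(l'-l)d})$, of size $O(2^{-(l'-l)(k+d/2)})$. Hence $\eta\|g\|_{B^\alpha_{11}}\lesssim\theta_l$.

Applying \eqref{Eq:MGF} to $\pm\theta_lg$ shows that $|\langle f_w-Y,g\rangle_n|\le C\theta_l$, except with probability $2e^{-n\theta_l^2}\le2e^{-\log^2n}$. Hoeffding's inequality gives the same bound for $\langle Y-f_0,g\rangle_n$. A union bound over $O(n)$ functions proves (b).

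(c) For $l=L+i$, $i\ge0$, set $a_l:=\kappa(1+i)\log^2n/(n\theta_l)$, with $\kappa>0$ a small constant. The support of $\psi_{lr}$ meets $O(1)$ cubes of $\Dcal_L$, so $\|\psi_{lr}\|_n^2\lesssim2^{id}$. Since $a_l\le\kappa(1+i)\theta_L^2/\theta_l$,
$$
a_l\|\psi_{lr}\|_n^2\le C\kappa(1+i)2^{-2i(\alpha-d)}\theta_l\le\theta_l.
$$
Consider the set where $w_{lr}>a_l$ and $\langle f_w-Y,\psi_{lr}\rangle_n>-\theta_l/2$. On it, subtracting $a_l$ from $w_{lr}$ raises the log prior density of this coordinate by $n\theta_la_l$. By \eqref{Eq:Shift}, it lowers $\ell_n$ by at most $5n\theta_la_l/8$. A change of variable in this coordinate bounds the posterior probability of the set by $e^{-n\theta_la_l/4}=e^{-\kappa(1+i)\log^2n/4}$. The same holds with the signs reversed. By Hoeffding's inequality, $|\langle Y-f_0,\psi_{lr}\rangle_n|\le\theta_l/4$, except with probability $2\exp(-c2^{2i(\alpha-d)}\log^2n)$. There are $O(n2^{id})$ indices at level $l$, so all these probabilities sum to $O(1/n)$.

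Let $z$ be the sum of the terms $w_{lr}\psi_{lr}$ with $l\ge L$ and $|w_{lr}|\le a_l$, and let $v:=w-z$. Then \eqref{Eq:Sign} holds, and
$$
\|z\|_\infty\lesssim\sum_{l\ge L}2^{ld/2}a_l\lesssim\tau_L\sum_{i\ge0}(1+i)2^{-i(\alpha-d)}\lesssim\tau_L.
$$
Finally, a union bound over the events $|W_{lr}|>ct(1+l)$ gives $\Pi_n(n\eta\|w\|_\infty>t)\le Ce^{-ct}$. Since $-n(1+\|w\|_\infty)\le\ell_n(w)\le0$, Jensen's inequality gives $\int e^{\ell_n}d\Pi_n\ge e^{-n-C/\eta}$. Taking $t=n^2/\eta$, we find $\Pi_n(\|w\|_\infty>n/\eta^2|\data)\le e^{-n}$. This proves the bound on $v$.
\end{proof}

The rest of the proof is deterministic and uses only (a)--(c). The next lemma says that $v$ has no fine-scale coefficients where $f_0$ is small. It will also give the lower bounds.

\begin{lemma}\label{Lem:Rigid}
For every $A\ge1$ there is an integer $J\ge1$ such that the following holds under (a)--(c). Suppose that $l\ge L$, $\tau_l\le A$, $Q\in\Dcal_l$, and $f_0\le A\tau_l$ on $5Q\cap\Omega$. Then $v_{l'r}=0$ whenever $l'\ge l+J$ and $\supp\psi_{l'r}$ meets $Q$. Moreover, with a constant depending on $A$,
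$$
\int_Qf_w\,d\mu_n+\int_Qf_w\,dx\lesssim\tau_l|Q|.
$$
\end{lemma}

\begin{proof}
By \eqref{Eq:TauL}, $l+J\le L^+$ for any fixed $J$ and large $n$. By (a) and (b),
$$
\int_{Q^*}f_w\,d\mu_n\le\langle\Delta,\chi_Q\rangle_n+\langle f_0,\chi_Q\rangle_n\lesssim\tau_l|Q|,
$$
and so $\int_{Q^*}|\Delta|\,d\mu_n\lesssim\tau_l|Q|$. If $2^J\ge C_0$, the wavelets in the statement are supported in $Q^*$. Therefore
$$
|\langle\Delta,\psi_{l'r}\rangle_n|\lesssim2^{l'd/2}\tau_l|Q|=2^{-(l'-l)(\alpha-d)}\theta_{l'}.
$$
For large $J$ the left-hand side is less than $\theta_{l'}/4$, and \eqref{Eq:Sign} forces $v_{l'r}=0$.

Thus $v$ agrees on $Q$ with an element of $V_{l+J}$. Apply the last inequality in (a) to each subcube of level $l+J$. The bound for $\int_Qf_w\,dx$ follows, because $f_w\simeq f_v$ when $\|z\|_\infty\le1$, and $\tau_l|Q|=\theta_l2^{-ld/2}\ge\log^2n/n$.
\end{proof}

Fix $Q_0\in\Dcal_j$. Let $l$ be the smallest integer such that $l\ge L$, $2^{l-j}\ge\log^3n$ and $\tau:=\tau_l>\omega(Q_0)$. Then $\tau\lesssim\tau_L+\eta2^{j\alpha}\log^{3\alpha}n+\omega(Q_0)$. By \eqref{Eq:TauL}, it suffices to prove
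\begin{equation}\label{Eq:Goal}
\int_{Q_0}|\Delta|\,dx\lesssim\tau|Q_0|,
\end{equation}
and we may assume $\tau\le1$.

\medskip\noindent\emph{Step 1: reduction to finitely many levels.}
Choose $q\in\Pcal$ with $\osc_{Q_0^*}q\le1$ and $\|f_0-f_q\|_{Q_0^*}\le\tau$. Changing the signs of $w,v,z,q$ and replacing $f_0$ by $1-f_0$ preserves (a)--(c) and $|\Delta|$. We may therefore assume that $m:=\inf_{Q_0^*}f_q\le1/2$. Then $f_0\le3m+\tau$ on $Q_0^*$.

Let $l_1$ be the smallest level $l_1\ge l$ with $\tau_{l_1}\ge m$, so that $\tau_{l_1}\simeq\max\{m,\tau\}$. Lemma \ref{Lem:Rigid}, with $A=2^{\alpha+1}$, applies to all cubes of $\Dcal_{l_1}$ inside $2Q_0$. If $m\le K\tau$, for a constant $K\ge1$ chosen below, it gives \eqref{Eq:Goal} at once. Assume from now on that $\xi:=\tau/m<1/K$. The constants in the next steps do not depend on $K$.

Put $l_2:=l_1+J$ and $u:=v-q$. Call the cubes of $\Dcal_{l_2}$ inside $2Q_0$ \emph{cells}. On them, $u$ agrees with an element of $V_{l_2}$. Let $U$ be the function equal to $\|u\|_Q$ on each cell $Q$, and let $\Phi(t):=t\min\{t,1\}$. On $Q_0^*$ we have $|\Delta-(f_v-f_q)|\lesssim\tau$, and $H'\simeq m$ on $[q(x)-1,q(x)+1]$. Hence $\Delta u\ge cm\Phi(|u|)-C\tau|u|$ there. For every cell $Q$ we obtain
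\begin{align}
\int_Q\Delta u\,d\mu_n&\ge m\int_Q\big(c\Phi(U)-C\xi U\big)\,dx,\label{Eq:CellLow}\\
\int_Q|\Delta|\,d\mu_n+\int_Q|\Delta|\,dx&\lesssim m\int_Q\big(\min\{U,1\}+\xi\big)\,dx.\label{Eq:CellUp}
\end{align}
The first inequality follows from (a). If $U\le1$ on $Q$, the second follows from $|f_v-f_q|\lesssim mU$. If $U>1$, it follows from $|\Delta|\le f_w+f_0$ and Lemma \ref{Lem:Rigid}, applied to the cube of level $l_1$ containing $Q$.

\medskip\noindent\emph{Step 2: a local energy inequality.}
Let $C_1:=C_0+1$. Let $B_i\subset\Omega$ be the box obtained by adding $iC_1$ layers of cubes of $\Dcal_l$ around $Q_0$. Then $B_0=Q_0$, and $B_I\subset2Q_0$ for an even integer $I\gtrsim\log^3n$. Set $F_i:=\int_{B_i}\Phi(U)\,dx$.

Fix $1\le i<I$. Since $q\in V_l$,
$$
u=\sum_r\langle u,\phi_{lr}\rangle_2\phi_{lr}+\sum_{l'\ge l}\sum_rv_{l'r}\psi_{l'r}.
$$
Let $h$ be the sum of the terms whose basis function has support meeting $B_i$. Only levels below $l_2$ contribute, $h=u$ on $B_i$, and $h=0$ outside $B_{i+1}$. By \eqref{Eq:Sign}, every wavelet term contributes a non-positive amount to $\langle\Delta,h\rangle_n$. By (b), therefore,
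\begin{equation}\label{Eq:Test}
\langle\Delta,h\rangle_n\le C\theta_l\sum_{r:\,\supp\phi_{lr}\cap B_i\ne\emptyset}|\langle u,\phi_{lr}\rangle_2|
\le Cm\xi\int_{B_{i+1}}U\,dx.
\end{equation}

A basis function in this expansion whose support meets both $B_i$ and its complement is supported in the shell $A_i:=B_{i+1}\setminus B_{i-1}$. So, if $x$ lies in a cell $Q\subset B_{i+1}\setminus B_i$,
$$
\|h\|_Q\lesssim\int_{A_i}\mathcal K(x,y)U(y)\,dy,\qquad
\mathcal K(x,y):=\sum_{l'=l}^{l_2}2^{l'd}1\{|x-y|\le C_12^{-l'}\}.
$$
The kernel $\mathcal K$ is symmetric, and $\int\mathcal K(x,y)\,dy\lesssim\log n$. For $s,t\ge0$ we have $\min\{s,1\}t\le\Phi(s)+\Phi(t)$, and in particular $\xi t\le\xi^2+\Phi(t)$. Together with \eqref{Eq:CellUp}, this yields
\begin{align}
\int_{B_{i+1}\setminus B_i}|\Delta h|\,d\mu_n
&\lesssim m\int_{A_i}\int_{A_i}\mathcal K(x,y)\big(\min\{U(x),1\}+\xi\big)U(y)\,dy\,dx\notag\\
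&\lesssim m\log n\,\big(F_{i+1}-F_{i-1}+\xi^2|A_i|\big).\label{Eq:Shell}
\end{align}
Also $|A_i|\lesssim2^{j-l}|Q_0|\le|Q_0|/\log^3n$. Now write $\int_{B_i}\Delta u\,d\mu_n=\langle\Delta,h\rangle_n-\int_{B_{i+1}\setminus B_i}\Delta h\,d\mu_n$. Combining \eqref{Eq:CellLow}, \eqref{Eq:Test} and \eqref{Eq:Shell} gives, for a constant $C_2\ge1$,
$$
F_i\le C_2\xi\int_{B_{i+1}}U\,dx+C\log n\,(F_{i+1}-F_{i-1})+C\xi^2|Q_0|.
$$

\medskip\noindent\emph{Step 3: hole-filling.}
Choose $K:=2C_2$. Then $2C_2\xi\le1$, so $C_2\xi U\le\Phi(U)/2+2C_2^2\xi^2$. Using $F_{i-1}\le F_i$, we get
$$
F_{i-1}\le N(F_{i+1}-F_{i-1})+\Gamma,\qquad N\simeq\log n,\quad\Gamma\simeq\xi^2|Q_0|,
$$
with $N$ and $\Gamma$ independent of $i$. Equivalently, $F_{i-1}-\Gamma\le\frac N{N+1}(F_{i+1}-\Gamma)$. Iterating over $i=1,3,\dots,I-1$ gives
$$
F_0\le\Gamma+e^{-c\log^2n}F_I.
$$
Since $\eta\le m\le1/2$, we have $|q|\lesssim\log n$ on $Q_0^*$. By (c), $F_I\lesssim n^C|Q_0|$. As $\xi\ge\eta$, it follows that $F_0\lesssim\xi^2|Q_0|$. Finally, $\min\{U,1\}^2\le\Phi(U)$, so \eqref{Eq:CellUp} and the Cauchy-Schwarz inequality give
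$$
\int_{Q_0}|\Delta|\,dx\lesssim m\big((|Q_0|F_0)^{1/2}+\xi|Q_0|\big)\lesssim\tau|Q_0|.
$$
This is \eqref{Eq:Goal}.\qed

\subsection{Proof of Theorem \ref{Theo:Main}(i)}

We first bound the local approximation errors $\omega(Q)$.

\begin{lemma}\label{Lem:Approx}
Let $0<p\le1$, $\beta\ne\nu+1/p$ and $b:=\min\{\beta,\nu+1/p\}$. Uniformly over $f_0\in\Fcal_\nu$ and $j\ge0$,
$$
\sum_{Q\in\Dcal_j}|Q|\,\omega(Q)^p\lesssim(1+j)^C2^{-jbp}.
$$
\end{lemma}

\begin{proof}
The case $\nu=0$ follows from the case $\nu=1$. Indeed, the cubes for which $Q^*$ meets the boundary of the half-space have total volume $O(2^{-j})$, and $\omega\le1$. On the other cubes we use the bound for $f_1$ or $f_2$. If $\beta=1+1/p$, we first decrease $\beta$ slightly, which leaves $b=1/p$ unchanged.

Let then $\nu\in\{1,2\}$. If $\nu=2$, we work with the extension of $f_0$ and replace $Q^*$ by $3Q$ throughout, which can only increase $\omega(Q)$. Let $P_Q\in\Pcal$ be a best uniform approximation to $f_0$ on $Q^*$, with error $E_Q$. Let $M_Q:=\osc_{Q^*}f_0$. Constant approximations show that $E_Q\le M_Q/2$ and $\omega(Q)\le M_Q$.

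To bound $E_Q$ for $Q\in\Dcal_j$, replace each wavelet of level $l\le j$ by its Taylor polynomial, and each finer wavelet by zero. The cubes $Q\in\Dcal_j$ for which $Q^*$ meets a given support of level $l$ have total volume $O(2^{-d\min\{l,j\}})$. Since $d<\beta<k$,
\begin{equation}\label{Eq:Whitney}
\sum_{Q\in\Dcal_j}|Q|E_Q\lesssim\sum_{l,r}2^{-ld/2}|(f_0)_{lr}|\min\{2^{(l-j)k},2^{(l-j)d}\}\lesssim2^{-j\beta}.
\end{equation}
By Jensen's inequality, $\sum_{Q\in\Dcal_j}|Q|E_Q^p\lesssim2^{-j\beta p}$.

\medskip\noindent\emph{Step 1: steep cubes.}
Call $Q$ \emph{steep} if $M_Q>\inf_{Q^*}\min\{f_0,1-f_0\}$. Every ancestor of a steep cube is steep. Let $S_j$ be the sum of $|Q|M_Q^p$ over the steep cubes of $\Dcal_j$. We claim that, with $C$ independent of $j,t\ge0$,
\begin{equation}\label{Eq:Recursion}
S_{j+t}\le C2^{-t(1+\nu p)}S_j+C2^{-j\beta p}.
\end{equation}
Fix a steep $Q\in\Dcal_j$, and put $P:=P_Q$ and $s:=2^{-j-t}$. Its steep subcubes $Q'\in\Dcal_{j+t}$ with $M_{Q'}\le4E_Q$ contribute at most $|Q|(4E_Q)^p$ to $S_{j+t}$. Among the others, by symmetry, it is enough to treat those with $\inf_{(Q')^*}f_0<M_{Q'}$. They satisfy
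\begin{equation}\label{Eq:Steep}
\osc_{(Q')^*}P\ge M_{Q'}/2>0,\qquad\|P\|_{(Q')^*}\le3M_{Q'}.
\end{equation}
To prove \eqref{Eq:Recursion}, we show that these cubes have total volume $O(2^{-t}|Q|)$ and that $M_{Q'}\lesssim2^{-\nu t}M_Q$.

Let $x\in Q'$ and let $K'$ be a large constant. There are a partial derivative $G$ of $P$, possibly $P$ itself, and a coordinate $i$ such that $|G(x)|<K's|\partial_iG(x)|$. Otherwise $(K's)^{|\lambda|}|\partial^\lambda P(x)|\le|P(x)|$ for every multi-index $\lambda$, and Taylor's formula contradicts \eqref{Eq:Steep}. For a univariate polynomial, $G'/G=\sum_\zeta(\cdot-\zeta)^{-1}$, the sum being over its complex roots. So, on each line in direction $i$, the inequality confines $x_i$ to within $kK's$ of one of fewer than $k$ roots. Fubini's theorem and a sum over the finitely many pairs $(G,i)$ give the volume bound.

Next, $\osc_{Q^*}P\le2M_Q$. Markov's inequality for polynomials bounds the first and second derivatives of $P$ on $Q^*$ by $C2^jM_Q$ and $C4^jM_Q$. With \eqref{Eq:Steep}, this gives $M_{Q'}\lesssim2^{-t}M_Q$, as required for $\nu=1$.

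For $\nu=2$, we also know that $P\ge-E_Q\ge-M_{Q'}$ on all of $3Q$. For $1\le T\le2^t$, take a step of Euclidean length $Ts$ from $x\in Q'$ against the gradient of $P$. It stays in $3Q$, so
$$
Ts|\nabla P(x)|\le4M_{Q'}+CT^24^{-t}M_Q.
$$
By \eqref{Eq:Steep} and Taylor's formula,
$$
M_{Q'}\lesssim s|\nabla P(x)|+4^{-t}M_Q\lesssim M_{Q'}/T+T4^{-t}M_Q.
$$
Taking $T$ to be a large constant gives $M_{Q'}\lesssim4^{-t}M_Q$. If $2^t<T$, this bound is trivial. Thus \eqref{Eq:Recursion} holds.

Put $\tilde S_j:=2^{jbp}S_j$. If $\beta<\nu+1/p$, then \eqref{Eq:Recursion} with a large fixed $t$ gives $\tilde S_{j+t}\le\tilde S_j/2+C$, so $\tilde S_j$ is bounded. If $\beta>\nu+1/p$, it gives $\tilde S_j\le C\tilde S_{\lfloor jb/\beta\rfloor}+C$, and $O(\log(2+j))$ iterations reach the index zero. In both cases
\begin{equation}\label{Eq:Sj}
S_j\lesssim(1+j)^C2^{-jbp}.
\end{equation}

\medskip\noindent\emph{Step 2: passing to the log-odds.}
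Let $Q_0\supset Q_1\supset\dots\supset Q_j$ with $Q_i\in\Dcal_i$. Set $Z_0:=1$ and $Z_i:=E_{Q_i}+M_{Q_i}1\{Q_i\text{ steep}\}$ for $i\ge1$. We claim that
\begin{equation}\label{Eq:Compose}
\omega(Q_j)\lesssim Z:=\max_{i\le j}2^{-(j-i)k}Z_i.
\end{equation}
This is clear if $Q_j$ is steep. Otherwise $\omega(Q_j)\le M_{Q_j}\le m:=\inf_{Q_j^*}\min\{f_0,1-f_0\}$, so we may assume $Z\le cm$ for a small constant $c$.

Let $Q_{i_0}$ be the largest cube in the chain that is not steep. For $i_0\le i\le j$ we have $M_{Q_i}\le m$, and so $E_{Q_i}\le\min\{m,2^{(j-i)k}Z\}$. Either $i_0=0$ or the parent of $Q_{i_0}$ is steep, so also $M_{Q_{i_0}}\lesssim\min\{m,2^{(j-i_0)k}Z\}$. Write
$$
P:=P_{Q_j}=P_{Q_{i_0}}+\sum_{i_0\le i<j}(P_{Q_{i+1}}-P_{Q_i}).
$$
The first term oscillates by at most $2M_{Q_{i_0}}$ on $Q_{i_0}^*$, and the $i$-th difference is bounded by $2E_{Q_i}$ on $Q_{i+1}^*$. Markov's inequality gives, for $1\le|\lambda|<k$,
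$$
2^{-j|\lambda|}\|\partial^\lambda P\|_{Q_j^*}\lesssim\sum_{t\ge0}2^{-t|\lambda|}\min\{m,2^{tk}Z\}\lesssim m(Z/m)^{|\lambda|/k}.
$$
On $Q_j^*$ we have $|P-f_0|\le Z$, hence $\min\{P,1-P\}\simeq m$. By the chain rule, $G:=\log P-\log(1-P)$ satisfies
$$
2^{-j|\lambda|}\|\partial^\lambda G\|_{Q_j^*}\lesssim(Z/m)^{|\lambda|/k},\qquad1\le|\lambda|\le k.
$$
Its Taylor polynomial $q\in\Pcal$ therefore has $\|G-q\|_{Q_j^*}\lesssim Z/m$, and $\osc_{Q_j^*}q\le1$ if $c$ is small. Since $H'\lesssim m$ between $G$ and $q$, we get $\|f_q-P\|_{Q_j^*}\lesssim Z$. This proves \eqref{Eq:Compose}.

Raising \eqref{Eq:Compose} to the power $p$ and summing over $Q_j$, we obtain
$$
\sum_{Q\in\Dcal_j}|Q|\,\omega(Q)^p\lesssim\sum_{i\le j}2^{-(j-i)kp}\big(S_i+2^{-i\beta p}\big).
$$
The lemma follows from \eqref{Eq:Sj} and $b\le\beta<k$.
\end{proof}

Suppose $\beta\ne\beta_\nu$. Set $b:=\min\{\beta,\beta_\nu\}$ and $p:=\alpha/(\alpha+b)$. If $\beta<\beta_\nu$, then $\nu+1/p>\beta$. If $\beta>\beta_\nu$, then $\nu+1/p=\beta_\nu$. So Lemma \ref{Lem:Approx} applies with this value of $b$.

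Let $t_j:=\eta2^{j\alpha}\log^{3\alpha}n$. The maximal dyadic cubes with $\omega(Q)\le t_j$, where $j$ is the level of $Q$, partition $\Omega$. Their levels are $O(\log n)$ because $\omega\le1$, and their parents violate the inequality. Summing the bound of Theorem \ref{Theo:Local} over this partition gives, with probability $1-O(1/n)$,
$$
\|f_w-f_0\|_1\lesssim\delta_n\log^{3\alpha}n+t_0+\sum_{j\le C\log n}t_j\sum_{Q\in\Dcal_j}|Q|\,1\{\omega(Q)>t_j\}.
$$
By Lemma \ref{Lem:Approx} and the choice of $p$, the $j$-th term is at most a constant times
$$
(1+j)^Ct_j^{1-p}2^{-jbp}=(1+j)^Ct_0^{b/(\alpha+b)}.
$$
Hence $\|f_w-f_0\|_1\le(\delta_n+\eta^{b/(\alpha+b)})\log^Cn$. Since $\beta_\nu/(\alpha+\beta_\nu)=(\nu+1)/(\alpha+\nu)$, this is the claim. If $\beta=\beta_\nu$, apply the result with a slightly smaller $\beta$.\qed

\subsection{Proof of Theorem \ref{Theo:Main}(ii)}\label{Sec:Lower}

\emph{The second and third entries.}
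For $\sigma\in\{\nu,\beta\}$, let $l$ be the smallest level with $\tau_l\ge2^{-l\sigma}$. Put
$$
s:=2^{-l}\simeq\eta^{1/(\alpha+\sigma)},\qquad\tau:=\tau_l\simeq s^\sigma.
$$
By \eqref{Eq:TauL}, we have $l\ge L$ for large $n$ provided that
\begin{equation}\label{Eq:Regime}
\frac{\gamma\sigma}{\alpha+\sigma}<\frac{\alpha-\gamma d}{2\alpha-d}.
\end{equation}
If the third entry attains the minimum in \eqref{Eq:Rho}, take $\sigma=\nu$ and $f_0=g_\nu$. If only the second entry attains it, take $\sigma=\beta$ and $f_0(x)=as^\beta\sin^2(\pi x_1/s)$. The coefficients of this function at level $l'$ are $O(as^\beta2^{-l'd/2}\min\{1,2^{(l-l')k}\})$, on $\Omega$ as well as on $[-1,2]^d$. It therefore lies in $\Fcal_2$ for a small fixed $a$. In both cases \eqref{Eq:Regime} holds. We work on the event of Lemma \ref{Lem:Event}, and take $J$ from Lemma \ref{Lem:Rigid} with $A=\max\{9,2^\alpha\}$.

Suppose first that $f_0\ne g_0$, so that $\tau\to0$. Let $Q\in\Dcal_{l+J}$ have a face on a hyperplane where $f_0$ vanishes. Lemma \ref{Lem:Rigid} applies to its ancestor of level $l$, so $u:=v-\log\tau$ agrees on $Q$ with an element of $V_{l+J}$. We claim that
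\begin{equation}\label{Eq:Blur}
|f_w-f_0|\ge\big(\sqrt{f_w}-\sqrt{f_0}\big)^2\gtrsim\tau
\quad\text{on a subset of $Q$ of volume at least }c|Q|.
\end{equation}
On $Q$, the ratio $f_0/\tau$ is comparable to $y/s$ or to $(y/s)^2$, where $y$ is the distance to the face. Thus $f_0\simeq\tau$ outside a slab of volume $c_0|Q|/2$. Let $U_0$ be a large constant, and recall that $\|z\|_\infty\le1$.
\begin{itemize}
\item If $\|u\|_Q>U_0$, then by \eqref{Eq:Inverse} there is a set of volume $c_0|Q|/2$ on which $f_0\simeq\tau$ and $|u|>U_0/2$. At its points, either $f_w\le\tau e^{1-U_0/2}\le f_0/2$ or $f_w\ge\tau e^{U_0/2-1}/2\ge2f_0$.
\item If $\|u\|_Q\le U_0$, then $f_w\ge c\tau$ on all of $Q$, whereas $f_0\le c\tau/2$ on a fixed fraction of $Q$ next to the face.
\end{itemize}
This proves \eqref{Eq:Blur}. For $g_1$ and $g_2$, the cubes $Q$ have total volume of order $s$, so $\|f_w-f_0\|_1\gtrsim s^{\nu+1}$. For the oscillating surface they fill a fixed fraction of $\Omega$, so $\|f_w-f_0\|_1\gtrsim s^\beta$. These are the required bounds.

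Now let $f_0=g_0$. Then $1\le\tau\le2^\alpha$, and Lemma \ref{Lem:Rigid} gives $v\in V_{l+J}$. The hyperplane $x_1=1/3$ cuts each cube $Q\in\Dcal_{l+J}$ that it meets in the ratio $1:2$. If $\|v\|_Q>U_0$, then by \eqref{Eq:Inverse} $f_w$ is within $a/2$ of $0$ or $1$ on a fraction $c_0$ of $Q$. If $\|v\|_Q\le U_0$, then $\|\nabla f_v\|_Q\lesssim1/s$. As $\|z\|_\infty\to0$, the values of $f_w$ at points of $Q$ that are mirror images in the hyperplane, and within distance $cs$ of it, differ by at most $a/2$. The values of $g_0$ at such points differ by $a$. In either case $\int_Q|f_w-g_0|\,dx\gtrsim|Q|$. Summing over $Q$ gives $\|f_w-g_0\|_1\gtrsim s$, as required.

\medskip\noindent\emph{The first entry.}
If the first entry attains the minimum, it is smaller than $\gamma$, which means that $\gamma>1/2$. Let $l$ now be the largest level with $\theta_l\le n^{-1/2}$. Then $l\to\infty$, $l\le L^+$ and $2^{ld/2}n^{-1/2}\simeq\delta_n$. Take $f_0=g_\nu$, and assume (a). Select at least $c2^{ld}$ wavelets $\psi_{lr}$ with disjoint supports in $\{x_1\ge3/4\}$, where $f_0$ is bounded away from zero and one.

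Condition on the data and on all other coefficients. The selected coefficients are then independent. Their densities are proportional to $e^{-G_r}$, where $G_r(t)=n\theta_l|t|+\tilde G_r(t)$ and $0\le\tilde G_r''\le Cn$. At a minimiser $t_r$ of $G_r$ we have $|\tilde G_r'(t_r)|\le n\theta_l\le\sqrt n$. So $G_r\le G_r(t_r)+C$ within distance $n^{-1/2}$ of $t_r$, and each density is bounded by $C\sqrt n$.

For a small constant $\epsilon>0$, let $T_r$ be the set of values of $w_{lr}$ for which
$$
\int_{\supp\psi_{lr}}|f_w-f_0|\,dx\le\epsilon\delta_n2^{-ld}.
$$
We have $|\psi_{lr}|\gtrsim2^{ld/2}$ on a set of volume at least $c2^{-ld}$. Given $t,t'\in T_r$, at some point of this set both of the corresponding surfaces are within $C\epsilon\delta_n$ of $f_0$. Since $H^{-1}$ is Lipschitz on compact subsets of $(0,1)$, we get $|t-t'|\lesssim\epsilon\delta_n2^{-ld/2}\simeq\epsilon n^{-1/2}$. For small $\epsilon$, each $T_r$ thus has conditional probability at most $1/2$. By Hoeffding's inequality, with probability at least $1-\exp(-c2^{ld})$, a quarter or more of the selected coefficients lie outside their sets $T_r$. In that case $\|f_w-f_0\|_1\gtrsim\delta_n$.\qed

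\subsection{Proofs of the corollaries}

\emph{Corollary \ref{Cor:Standard}.}
Under the standard tuning, $\eta=\varepsilon_n^2$ and the first two entries in \eqref{Eq:Rho} equal $\gamma/2$. This gives the formula for $\rho_\nu$. Condition \eqref{Eq:Regime} holds with $\sigma=1$ because $\alpha>1$. Hence \eqref{Eq:Blur} applies to $g_1$, with $\tau\simeq s\simeq\varepsilon_n^{2/(\alpha+1)}$. Integrating it gives $\|f_w-g_1\|_2^2\gtrsim s^3$ and $\|\sqrt{f_w}-\sqrt{g_1}\|_2^2\gtrsim s^2$.\qed

\medskip\noindent\emph{Corollary \ref{Cor:Best}.}
Let $b=\min\{\beta,\beta_\nu\}$. Then $\rho_\nu$ is the smaller of $(\alpha-\gamma d)/(2\alpha-d)$ and $\gamma b/(\alpha+b)$. For fixed $\alpha$, it is maximised at $\gamma=(\alpha+b)/(2b+d)<\alpha/d$, with value $b/(2b+d)$. As $\alpha\downarrow d$, the level $\beta_\nu$ increases strictly to $(\nu+1)d/(d-1)$, which is infinite for $d=1$. The claims follow.\qed

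\medskip\noindent\emph{Corollary \ref{Cor:Mean}.}
The prior is a log-concave measure \cite{ADH21} and $\ell_n$ is concave. So, for each $x$, the posterior law of $w(x)$ is log-concave. By Gr\"unbaum's inequality \cite[Lemma 5.4]{LV07}, a real log-concave variable lies on each side of its mean with probability at least $1/e$. Since $H$ is increasing,
$$
|\bar f_n(x)-f_0(x)|\le e\,E^{\Pi_n}\big[|f_w(x)-f_0(x)|\,\big|\,\data\big].
$$
Integrate over $x$ and take expectations. By Theorem \ref{Theo:Main}(i) and $\|f_w-f_0\|_1\le1$, the result is at most $e\,r_n+O(1/n)$. This is $O(r_n)$ because $\rho_\nu<1/2$.\qed

\end{document}
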